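# One Random Number and One Layer: Bandwidth-Optimal Universality of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) become universal under random node initialization (RNI), but the known constructions need node representations of polynomial size or more. We ask how many bits a node must receive from its neighbors, and whether depth can reduce this number. We prove that the simplest network is essentially optimal on *every* class of graphs. In this network, each node draws one random integer and adds up the integers of its neighbors, once. If sum-aggregation MPNNs of any depth are universal on a class of graphs with at most $n$ vertices using $B$ bits per node, then this network is universal on the class using $O(B+\log^2 n)$ bits. We also show that $O(\log^2 n)$ bits separate any two non-isomorphic graphs, and that $O(\log^2 n+\sqrt{\log N})$ bits fit arbitrary targets on any $N$ graphs, with optimal dependence on $N$. The proofs combine polynomial interpolation, which removes depth, with a self-correction argument, which recovers the adjacency matrix.

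## 1 Introduction

Standard MPNNs cannot separate graphs that the Weisfeiler-Leman heuristic (1-WL) fails to separate [Morris et al., 2019; Xu et al., 2019]. Higher-order networks go further by storing a vector for each $k$-tuple of nodes, but some pairs of $n$-vertex graphs require $k=\Omega(n)$ [Cai et al., 1992]. RNI is attractive because it keeps one vector per node [Sato et al., 2021] and still yields universality [Abboud et al., 2021].

This saves memory only if the vectors are short. The proof of Abboud et al. uses $\Theta(n^2/\delta)$ dimensions just to give the nodes distinct colors with probability $1-\delta$, and its later stages can be exponentially wider. The authors observe that the cost of their construction has moved into the state dimension, and that small dimensions work well in their experiments. Their theory does not account for this observation.

A counting argument shows that universality on all graphs needs $\Omega(n)$ bits per node. A model, however, is used on a particular class, such as a dataset or a family of geometric graphs. One might expect that the cheapest network for a class is deep and carefully adapted to it, with each layer choosing its messages in light of what earlier layers found. We show that such adaptation gains at most a constant factor and an additive $O(\log^2 n)$ bits. Our contributions are the following.

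- We prove that, on every graph class, one untrained layer with one random scalar per node matches the bandwidth of the best universal MPNN up to these losses. The competing MPNN may have any depth, arbitrary update functions, and unlimited global readouts.
- We bound the required bandwidth by counting induced subgraphs. It follows that any given graph can be recognized among all graphs with $O(\log^2 n)$ bits per node. For sum aggregation, the earlier general bounds we know of give nothing below $\sqrt n$.
- We give matching lower bounds for large datasets, and for hereditary classes with $2^{\Theta(n^{1+\alpha})}$ labeled graphs.

These results concern the information carried by messages. Like the original universality theorem, they place no bound on the size of the network that computes the final output. Full proofs are in the appendix.

## 2 Graph Neural Networks

Graphs are simple and undirected, logarithms are binary, and $n\ge2$. We write $\mathcal G_n$ for the graphs with at most $n$ vertices. A *class* is a nonempty subset $\mathcal C\subseteq\mathcal G_n$ closed under isomorphism.

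### 2.1 Message Passing Neural Networks

We use MPNNs with sum aggregation and global readouts, as in [Barceló et al., 2020; Abboud et al., 2021]. Under RNI, the initial states $h_v^{0}$ are i.i.d. samples from some distribution. Layer $\ell\in\{1,\dots,L\}$ computes

$$
h_v^{\ell}=\mathit{combine}_\ell\Big(h_v^{\ell-1},\ \sum_{u\in N(v)}\mathit{msg}_\ell(h_u^{\ell-1}),\ \mathit{readout}_\ell\big(\{\!\{h_u^{\ell-1}:u\in V(G)\}\!\}\big)\Big).
$$

The output is a function of the multiset of final states. All these maps may be arbitrary measurable functions. The network *$(\epsilon,\delta)$-approximates* $f:\mathcal C\to\mathbb R$ if, for every $G\in\mathcal C$, its output is within $\epsilon$ of $f(G)$ with probability at least $1-\delta$.

### 2.2 Bandwidth

Dimension alone does not measure memory, since one real number can hold a whole graph. We therefore count bits. Messages in layer $\ell$ lie in $\{0,\dots,2^{\beta_\ell}-1\}^{d_\ell}$, and the *bandwidth* of the network is

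$$
\sum_{\ell=1}^{L}d_\ell\big(\beta_\ell+\lceil\log n\rceil\big).
$$

This is the space needed to store all neighborhood sums of one node. Signed fixed-point messages, means and degree normalization are covered by adding one coordinate that computes the degree.

Let $B(\mathcal C)$ be the least $B$ such that every invariant $f:\mathcal C\to\mathbb R$ is $(\frac13,\frac13)$-approximated by some MPNN with RNI of bandwidth at most $B$. Depth, states and readouts are unrestricted in this definition.

## 3 One Layer with Random Node Initialization

Let each node $v$ draw $r_v$ independently and uniformly from $\{0,\dots,2^b-1\}$. Up to scaling, this is the one-dimensional initialization in the proof of Abboud et al., truncated to $b$ bits. One layer of message passing produces the *sketch*

$$
\sigma_b(G)=\Big\{\!\!\Big\{\Big(r_v,\ \sum_{u\in N(v)}r_u\Big):v\in V(G)\Big\}\!\!\Big\}.
$$

Its bandwidth is $b+\lceil\log n\rceil$, and its distribution is invariant under isomorphism.

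### 3.1 Universality and Optimality

We say that $\sigma_b$ *reconstructs $\mathcal C$ with error $\delta$* if there is a map $\Psi$ with the following property. For every $G\in\mathcal C$, with probability at least $1-\delta$, the $r_v$ are distinct and $\Psi(\sigma_b(G))$ is the graph $G$ with each vertex $v$ renamed $r_v$.

Reconstruction implies universality. Every invariant or equivariant function on $\mathcal C$ is then computed exactly, with probability at least $1-\delta$, by this one layer followed by a sum readout and ReLU networks. The readout vector has $O(n(b+\log n))$ bits, the same order as the sketch itself (Lemma 7).

**Theorem 1 (Optimality of one layer).** *There is an absolute constant $c$ such that, for every class $\mathcal C\subseteq\mathcal G_n$ and every $\delta\in(0,1)$, the sketch $\sigma_b$ reconstructs $\mathcal C$ with error $\delta$ whenever*

$$
b\ \ge\ 6B(\mathcal C)+c\log^2n+\log(1/\delta).
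$$

The second theorem gives a bound that can be read off the class. Let $g_{\mathcal C}(s)$ be the logarithm of the largest number, over $s'\le s$, of graphs on $\{1,\dots,s'\}$ that are isomorphic to an induced subgraph of a member of $\mathcal C$.

**Theorem 2 (Explicit bound).** *There is an absolute constant $c$ such that, for every class $\mathcal C\subseteq\mathcal G_n$ and every $\delta\in(0,1)$, the sketch $\sigma_b$ reconstructs $\mathcal C$ with error $\delta$ whenever*

$$
b\ \ge\ c\Big(\log^2n+\sum_{i=0}^{\lceil\log n\rceil}\frac{g_{\mathcal C}(2^i)}{2^i}\Big)+\log(1/\delta).
$$

In both theorems, the message passing layer depends on the class only through the precision $b$.

### 3.2 Result Overview

Once its initial states are fixed, an MPNN accesses the adjacency matrix $A$ only through products $Ax$, one for each message coordinate. Depth allows it to choose these vectors adaptively. The sketch uses a single random vector $r$.

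A direct union bound is too weak. Two matrices satisfy $Ar=A'r$ with probability at most $2^{-b\operatorname{rank}(A-A')}$. But even the union of two equal cliques has $2^{\Omega(n)}$ relabelings whose pairwise differences have rank at most two.

To remove depth, we consider the space of functions of $A$ that are low-degree polynomials in the answers. When the query vectors are indeterminates, the dimension of this space is at least the number of transcripts of any adaptive strategy. The reason is that the indeterminates can be specialized differently on each branch of the strategy. Substituting random integers loses only a small fraction of the dimension, even when that dimension is exponential in $n$.

A universal network determines only the isomorphism type, so we must also recover the labeling. Here we show that each random query either eliminates many candidate matrices, or has an answer that is predictable from a small set $T$ of coordinates. In the second case, two more queries and the induced subgraph on $T$ determine all of $A$. The relabelings of one graph induce at most $n^{|T|}$ graphs on $T$, so few candidates survive. There are $O(\log n)$ scales for $|T|$, each costing $O(\log n)$ bits. The same argument with general subgraph counts gives Theorem 2.

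## 4 Bounds for Concrete Classes

**Corollary 3.** *The following bandwidths are achieved with one message passing layer and error $\delta$, up to an additive $O(\log(1/\delta))$. The lower bounds hold for every depth.*

1. *For every $H\in\mathcal G_n$, bandwidth $O(\log^2n)$ suffices to decide whether an arbitrary $G\in\mathcal G_n$ is isomorphic to $H$.*
2. *Bandwidth $O(\log^2n+\sqrt{\log N})$ suffices for universality on any class with at most $N$ isomorphism types. For $N\le2^{n^2/2}$, some such class requires $\Omega(\sqrt{\log N})$.*
3. *Let $\mathcal C$ consist of the graphs with at most $n$ vertices in a hereditary family. If the family has $2^{O(s\log s)}$ labeled graphs on $s$ vertices, then bandwidth $O(\log^2n)$ suffices for universality. If it has $2^{\Theta(s^{1+\alpha})}$, where $0<\alpha\le1$, then $\Theta(n^\alpha)$ is necessary and sufficient.*

The first statement covers strongly regular graphs and the graphs of Cai et al. By the second, even a dataset of $2^{\log^4n}$ graphs with arbitrary targets needs only $O(\log^2n)$ bits per node.

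The third gives $O(\log^2n)$ for planar graphs, and also for dense families such as interval, permutation and unit disk graphs. It gives $\Theta(\sqrt n)$ for graphs with no 4-cycle as a subgraph, of which there are $2^{\Theta(s^{3/2})}$ on $s$ vertices [Kleitman and Winston, 1982]. For all graphs it gives $\Theta(n)$.

## 5 Related Work

The universality theorem of Abboud et al. [2021] has been extended to graphs with continuous features [Gonon et al., 2026], and its limits across graph sizes have been studied by Nerem et al. [2026]. Grohe [2023] and Rosenbluth and Grohe [2025] relate RNI to circuit and time complexity, allowing polynomial width or precision. Loukas [2020a; 2020b] proves communication lower bounds, and notes that one layer suffices with a powerful readout if the width is proportional to the maximum degree. Short messages are known to suffice for simulating 1-WL [Aamand et al., 2022], as are one-dimensional real features [Bravo et al., 2024]. Those simulations do not separate 1-WL equivalent graphs.

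The closest result to Theorem 2 is due to Montealegre et al. [2017]. They reconstruct hereditary classes in the congested clique with $O(\log n+\max_s g_{\mathcal C}(s)/s)$ bits per node, and the idea of bounding bandwidth by counting induced subgraphs appears there. Their bound can be smaller than ours by a logarithmic factor, but their model is stronger: every node hashes its adjacency row with its own independent function. This makes a union bound over rows possible. Under sum aggregation, all rows are multiplied by the same vector.

Matrix-vector queries are studied by Sun et al. [2019] and Halikias and Townsend [2022]. Otto [2023] shows that generic queries are optimal for linear families of matrices. Amsel et al. [2025] approximate a matrix from a finite family $F$ with $\tilde O(\sqrt{\log|F|})$ adaptive real queries, which is $\tilde O(\sqrt n)$ for the relabelings of one asymmetric graph. They also use a dichotomy between informative and predictable queries, and leave open whether adaptivity is needed. Proposition A below shows that it is not needed for exact recovery from any family of 0/1 matrices, when cost is measured in bits.

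Our proofs use several classical ideas. Lemma 1 counts roots with multiplicity, as in [Dvir et al., 2013]. Lemma 4 is a halving argument in the style of Littlestone [1988]. Lemma 5 adapts the self-correction and list decoding of linear functions [Goldreich and Levin, 1989; Blum et al., 1993].

## 6 Summary and Outlook

On every graph class, one sum of random numbers achieves universality at the optimal bandwidth, up to a constant factor and an additive $O(\log^2n)$. For individual graphs, datasets of polynomial size and many natural families, the resulting sketch has near-linear total size.

We do not know whether the additive term can be reduced to $O(\log n)$. Our decoder is also not efficient. Depth may still help with running time, with training, or with a single target function, and it would be useful to understand these trade-offs.

## A Appendix

### A.1 Query Strategies

Throughout, $F$ is a nonempty set of $n\times n$ matrices with entries in $\{0,1\}$. Adjacency matrices of smaller graphs are padded with zeros. For $T\subseteq[n]$, we write $x_T$ for the restriction of a vector, $A[T]$ for the principal submatrix, and $F[T]=\{A[T]:A\in F\}$. For $S\subseteq F$, let $Sx=\{Ax:A\in S\}$.

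A *strategy* has fixed integer *ranges* $D_1,\dots,D_k\ge n$. At step $\ell$, it chooses a nonnegative integer vector $x_\ell$ whose entries sum to less than $D_\ell$, as a function of the earlier answers. It then receives $Ax_\ell\in\{0,\dots,D_\ell-1\}^n$. Its *transcript* is the sequence of answers, and its *cost* is $\sum_\ell\log D_\ell$.

Fix a vertex set $[t]$ and the initial states of an MPNN of bandwidth $B$. The answers of earlier layers determine all node states, and hence the next messages. The MPNN is therefore a strategy of cost $B$, with one query of range $2^{\beta_\ell+\lceil\log n\rceil}$ for each message coordinate. Its output is a function of the transcript.

We call $F$ *$(B,\gamma)$-resolvable*, where $B\ge0$ is an integer and $0<\gamma\le1$, if for every nonempty $S\subseteq F$ some strategy of cost at most $B$ has at least $\gamma|S|$ distinct transcripts on $S$.

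### A.2 Removing Depth

**Proposition A.** *Let $F$ be $(B,\gamma)$-resolvable, let $\eta\in(0,1)$, and let*

$$
b\ge6B+\log\frac{12n^4}{\gamma\eta}.
$$

*There is a linear order on $F$ such that, for $r$ uniform in $\{0,\dots,2^b-1\}^n$ and every $A\in F$,*

$$
\Pr\big(A'r=Ar\text{ for some }A'>A\big)\le\eta .
$$

We need three lemmas. The rank of a matrix of polynomials is taken over the field of rational functions.

**Lemma 1.** *Let $M$ be a matrix of rank $\rho$ over $\mathbb Q[X_1,\dots,X_s]$ whose entries have degree at most $d_i$ in $X_i$.*

1. *Substituting numbers for some variables does not increase the rank.*
2. *If the $a_i$ are independent and uniform in $\{0,\dots,q_i-1\}$, then $\mathbb E\operatorname{rank}M(a)\ge\rho\,(1-\sum_id_i/q_i)$.*

*Proof.* The first claim holds because a minor that vanishes identically still vanishes after substitution.

For the second, regard $M$ as a matrix over $K[X_1]$, where $K=\mathbb Q(X_2,\dots,X_s)$. Choose a nonsingular $\rho\times\rho$ submatrix $M'$. Its determinant has degree at most $\rho d_1$.

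Suppose that $M'(a)$ has rank $\rho-j$. After multiplication by an invertible matrix over $K$, $j$ rows of $M'$ vanish at $X_1=a$. Hence $(X_1-a)^j$ divides $\det M'$. The losses in rank at all values $a$ therefore sum to at most $\rho d_1$, and the expected loss is at most $\rho d_1/q_1$.

Now substitute the variables one at a time. The current rank never exceeds $\rho$, so the total expected loss is at most $\rho\sum_i d_i/q_i$. ∎

**Lemma 2.** *Suppose that a strategy of cost at most $B\le n$ has $\nu$ distinct transcripts on $S\neq\emptyset$. Then there is a nonnegative integer vector $x$, with entries summing to less than $2^{6B}$, such that $|Sx|\ge\nu/2$.*

*Proof.* Let $X_1,\dots,X_k$ be vectors of $n$ indeterminates each. Define a matrix $M_S(X_1,\dots,X_k)$ with a row for each $A\in S$ and a column for each array of integers $0\le\alpha_{\ell,i}<D_\ell$. Its entry is

$$
\prod_{\ell=1}^k\prod_{i=1}^n\big((AX_\ell)_i\big)^{\alpha_{\ell,i}}.
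$$

We claim that $\operatorname{rank}M_S\ge\nu$, and use induction on $k$. For $k=0$, the matrix is a column of ones and $\nu=1$.

For $k>0$, substitute the first query $x_1$ of the strategy for $X_1$. Partition $S$ into the nonempty sets $S_y=\{A\in S:Ax_1=y\}$. By Lagrange interpolation, the indicator of $y$ on $\{0,\dots,D_1-1\}^n$ is a polynomial of degree less than $D_1$ in each variable. The column space after substitution therefore contains every column of $M_{S_y}(X_2,\dots,X_k)$, extended by zeros. These columns have disjoint supports for different $y$, so Lemma 1(1) gives

$$
\operatorname{rank}M_S(X_1,\dots,X_k)\ \ge\ \sum_y\operatorname{rank}M_{S_y}(X_2,\dots,X_k).
$$

Applying the induction hypothesis to the continuation of the strategy on each $S_y$ proves the claim.

Since $D_\ell\ge2$, we have $k\le n$, so there are at most $n^2$ indeterminates. The entries have degree at most $nD_\ell$ in each coordinate of $X_\ell$. Apply Lemma 1(2) with $q_\ell=2n^3D_\ell$ for these coordinates. We obtain fixed vectors $x'_\ell\in\{0,\dots,q_\ell-1\}^n$ at which $M_S$ has rank at least $\nu/2$. Matrices with equal answers give equal rows, so $(Ax'_1,\dots,Ax'_k)$ takes at least $\nu/2$ values on $S$.

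Finally, put $Q_\ell=nq_\ell=2n^4D_\ell\le D_\ell^6$ and

$$
x=\sum_{\ell=1}^kQ_1\cdots Q_{\ell-1}\,x'_\ell .
$$

The entries of $x'_\ell$ sum to less than $Q_\ell$. Hence the vectors $Ax'_\ell$ are the mixed-radix digits of $Ax$, and the entries of $x$ sum to less than $\prod_\ell Q_\ell\le2^{6B}$. ∎

Now let $X$ be one vector of $n$ indeterminates, and let $K=\mathbb Q(X)$. The points $AX\in K^n$, for $A\in F$, are distinct. Call $I\subseteq F$ *$d$-independent* if every function $I\to K$ has the form $A\mapsto P(AX)$ for a polynomial $P$ over $K$ of total degree at most $d$. Equivalently, the matrix that evaluates all monomials of degree at most $d$ at these points has rank $|I|$.

**Lemma 3.** *A union of $s$ sets that are $d$-independent is $s(d+1)$-independent.*

*Proof.* Write $P(A)$ for $P(AX)$. Fix $A$ in the union, and let $I$ be one of the sets. We find a polynomial of degree at most $d+1$ that vanishes on $I\setminus\{A\}$ but not at $A$.

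For $A'\in I$, let $P_{A'}$ have degree at most $d$, equal $1$ at $A'$, and vanish elsewhere on $I$.

- If $A\in I$, take $P_A$.
- If $A\notin I$ and every $P_{A'}$ vanishes at $A$, take $1-\sum_{A'\in I}P_{A'}$.
- Otherwise, choose $A'$ with $P_{A'}(A)\ne0$. Multiply $P_{A'}$ by an affine function that vanishes at $A'X$ but not at $AX$.

The product of these $s$ polynomials is nonzero at $A$ and vanishes on the rest of the union. Such products span all functions on the union. ∎

*Proof of Proposition A.* The query $(1,2,\dots,2^{n-1})$ has cost $n$ and determines the matrix, so we may assume that $B\le n$. Put $Q=2^{6B}$.

Let $S\subseteq F$ be nonempty. Lemma 2 gives a vector $x$ for which $Sx$ consists of at least $\gamma|S|/2$ points of $\{0,\dots,Q-1\}^n$. Polynomials of degree at most $nQ$ interpolate all functions on this grid. By Lemma 1(1), $S$ therefore has an $nQ$-independent subset of size at least $\gamma|S|/2$.

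Remove such subsets from $F$ repeatedly. Since $|F|\le2^{n^2}$, nothing remains after $s=\lceil2n^2/\gamma\rceil$ steps. By Lemma 3, $F$ is $d$-independent for

$$
d=s(nQ+1)\le6n^3Q/\gamma .
$$

Every nonempty $S\subseteq F$ is then $d$-independent as well. Apply Lemma 1(2) to its evaluation matrix. The rank after substituting $r$ is at most $|Sr|$, so

$$
\mathbb E|Sr|\ \ge\ |S|\,(1-nd/2^b)\ \ge\ |S|\,(1-\eta/2).
$$

At most $2(|S|-|Sr|)$ members of $S$ share their answer with another member. Hence some $A\in S$ does so with probability at most $\eta$. Starting from $S=F$, repeatedly remove such a matrix. The order of removal is the required order. ∎

### A.3 Families with Few Submatrices

**Proposition B.** *Suppose that all matrices in $F$ are symmetric, and that $\log|F[T]|\le g(s)$ whenever $|T|\le s$. For every nonempty $S\subseteq F$, there is a strategy of cost*

$$
O\Big(\log^2n+\sum_{i=0}^{\lceil\log n\rceil}\frac{g(2^i)}{2^i}\Big)
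$$

*with at least $|S|/(132n^2)$ distinct transcripts on $S$. The number of queries and their ranges depend only on $n$ and $g$.*

Fix a prime $p$ with $(8n)^8\le p\le2(8n)^8$. In this subsection, all vectors are over $\mathbb F_p$. A query over $\mathbb F_p$ is simulated by an integer query of range $np$.

Let $W\subseteq F$ be a set of candidates, and let $A\in W$. For $T\subseteq[n]$, define

$$
\Phi_{W,A}(T)=\mathbb E_z\log_p\frac{|W|}{|\{A'\in W:(A'z)_T=(Az)_T\}|},
$$

where $z$ is uniform in $\mathbb F_p^n$. This quantity is zero for $T=\emptyset$ and is nondecreasing in $T$. Put $h(W,A)=\Phi_{W,A}([n])$. This is the expected progress made by one random query.

For $i\in[n]$ and $y\in\mathbb F_p^T$, consider the matrices $A'\in W$ with $(A'z)_T=y$. Let $\Lambda_i^{W,T}(z,y)$ be the list of values that $(A'z)_i$ takes on at least a $p^{-1/2}$ fraction of them. The list is empty if there are no such matrices. It always has at most $\sqrt p$ elements.

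**Lemma 4.** *For every $A\in W$, there is a set $T=T(W,A)$ with $|T|\le4h(W,A)$ such that, for all $i\in[n]$,*

$$
\Pr_z\Big((Az)_i\in\Lambda^{W,T}_i\big(z,(Az)_T\big)\Big)\ge\tfrac12. \tag{1}
$$

*Proof.* Start with $T=\emptyset$. While some $i$ violates (1), add it to $T$. For more than half of all $z$, this shrinks the denominator in the definition of $\Phi_{W,A}$ by a factor greater than $\sqrt p$. For the other $z$, the denominator does not grow. Each addition thus raises $\Phi_{W,A}(T)$ by at least $1/4$, and this quantity never exceeds $h(W,A)$. ∎

We fix one such set $T(W,A)$ for each pair $(W,A)$.

**Lemma 5.** *For all $W$ and $T$, there is a map $\mathrm{Dec}_{W,T}$ with the following property. If $A\in W$ and $T(W,A)=T$, then for independent uniform $r,r'\in\mathbb F_p^n$,*

$$
\Pr\big(\mathrm{Dec}_{W,T}(r,r',Ar,Ar',A[T])\ne A\big)\le8n^2/\sqrt p .
$$

*Proof.* Let $e_j$ be the $j$-th unit vector. We first show how to recover $A_{ij}$ from $r,r',Ar,Ar'$ and the partial column $(Ae_j)_T$.

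For $\lambda\in\mathbb F_p$, put $z_\lambda=r+\lambda(r'+e_j)$. These vectors are uniform and pairwise independent. By linearity, the given data determine each $(Az_\lambda)_T$. Define the *score* of $a\in\{0,1\}$ as the number of $\lambda$ with

$$
(Ar)_i+\lambda\big((Ar')_i+a\big)\in\Lambda_i^{W,T}\big(z_\lambda,(Az_\lambda)_T\big),
$$

and return a value with the highest score.

If $a=A_{ij}$, the left side equals $(Az_\lambda)_i$. By (1) and pairwise independence, the score has mean at least $p/2$ and variance at most $p/4$. By Chebyshev's inequality, it is at most $p/4$ with probability at most $4/p$.

If $a-A_{ij}=\theta\ne0$, the left side equals $(Az_\lambda)_i+\lambda\theta$. Consider the shifted list $\Gamma(z)=\Lambda_i^{W,T}(z,(Az)_T)-(Az)_i$. Since each $z_\lambda$ is uniform, the expected score is

$$
\sum_{\lambda\in\mathbb F_p}\Pr_z\big(\lambda\theta\in\Gamma(z)\big)=\mathbb E_z|\Gamma(z)|\le\sqrt p .
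$$

By Markov's inequality, this score exceeds $p/4$ with probability at most $4/\sqrt p$.

Thus, with probability at least $1-8n^2/\sqrt p$, the procedure is correct for all $i,j$ when it is given the true partial columns. Assume that this event holds. For $j\in T$, the partial column is contained in $A[T]$, so we recover all columns indexed by $T$. By symmetry, we now know all rows indexed by $T$. These contain $(Ae_j)_T$ for every $j$, and a second pass recovers $A$. ∎

*Proof of Proposition B.* Since $|F[T]|\le2^{|T|n}$, we may assume that $g(s)\le sn$. Put $m=\lceil\log n\rceil$ and

$$
a_i=2^i+1+\frac{g(2^i)}{\log p}\quad(0\le i\le m),\qquad
w=\Big\lceil32\sum_{i=0}^m\frac{a_i}{2^i}\Big\rceil+2m+3 .
$$

As $a_i/2^i\le2n$ and $m+1\le n$, we have $w\le66n^2$. We use $w+1$ queries. Their cost is $(w+1)\log(np)$, which satisfies the stated bound.

Choose $A$ uniformly from $S$, and choose independent uniform vectors $r_1,\dots,r_{w+1}$. Define

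$$
W_j=\{A'\in S:A'r_l=Ar_l\text{ for all }l\le j\},\qquad u_j=\log_p|W_j|,\qquad T_j=T(W_j,A).
$$

The sequence $u_j$ is nonnegative and nonincreasing.

*A small set $T_j$ leaves few candidates.* Call $j\in\{0,\dots,w-1\}$ *good* if

- (i) $\mathrm{Dec}_{W_j,T_j}(r_{j+1},r_{j+2},Ar_{j+1},Ar_{j+2},A[T_j])=A$, and
- (ii) $u_{j+2}\le a_i$ for every $i\le m$ with $|T_j|\le2^i$.

Condition on $A,r_1,\dots,r_j$. Lemma 5 then shows that (i) fails with probability at most $8n^2/\sqrt p$.

Next, condition only on $r_1,\dots,r_{j+2}$. The answers partition $S$ into cells, and $W_{j+2}$ is the cell of $A$. Within a cell, $W_j$, $Ar_{j+1}$ and $Ar_{j+2}$ are constant. A member of the cell that satisfies (i) is therefore determined by $(T_j,A[T_j])$. The number of such members with $|T_j|\le2^i$ is at most

$$
(n+1)^{2^i}\,2^{g(2^i)}\le p^{a_i-1}.
$$

They form less than a $1/p$ fraction of any cell larger than $p^{a_i}$. Since $A$ is uniform, the probability that (i) holds and (ii) fails is at most $(m+1)/p$.

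Altogether, the probability that some index is not good is at most $9n^2w/\sqrt p<1/4$.

*A large set $T_j$ forces progress.* By Lemma 4,

$$
\mathbb E\big(u_j-u_{j+1}\mid A,r_1,\dots,r_j\big)=h(W_j,A)\ge|T_j|/4 .
$$

Let $K_i$ count the indices $j<w$ with $u_j\le a_i$ and $|T_j|>2^{i-1}$. The decrements $u_j-u_{j+1}$ at these indices sum to at most $a_i$. Whether $j$ is counted is determined by $A,r_1,\dots,r_j$. Taking expectations gives $\mathbb EK_i\le8a_i/2^i$. By Markov's inequality, with probability at least $3/4$,

$$
\sum_{i=0}^mK_i\le32\sum_{i=0}^m\frac{a_i}{2^i}. \tag{2}
$$

*Some set $T_j$ is empty.* With probability at least $1/2$, all indices are good and (2) holds. Suppose that, on this event, $T_0,\dots,T_{w-1}$ are all nonempty.

Let $i_j$ be the least $i\ge0$ such that $|T_{j'}|\le2^i$ for some $j'\le j$. Then $|T_j|>2^{i_j-1}$. The sequence $i_j$ is nonincreasing and takes values in $\{0,\dots,m\}$. Hence all but at most $2(m+1)$ indices satisfy $j\ge2$ and $i_{j-2}=i_j$.

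For such an index, there is $j'\le j-2$ with $|T_{j'}|\le2^{i_j}$. Condition (ii) gives $u_j\le u_{j'+2}\le a_{i_j}$, so $j$ is counted by $K_{i_j}$. It follows that $w\le2m+2+\sum_iK_i$. This contradicts (2) and the choice of $w$.

We can therefore fix $r_1,\dots,r_{w+1}$ so that at least half of the matrices in $S$ have a good index $j$ with $T_j=\emptyset$. By (i), such a matrix is determined by its transcript and $j$. There are thus at least $|S|/(2w)\ge|S|/(132n^2)$ transcripts. ∎

### A.4 Proofs of Theorems 1 and 2

For $t\le n$, let $F_t$ be the set of padded adjacency matrices of graphs in $\mathcal C$ with vertex set $[t]$. We ignore values of $t$ for which it is empty. We first pass from ordered vectors to the unordered sketch.

**Lemma 6.** *If every $F_t$ is $(B,\gamma)$-resolvable and $b\ge6B+\log\frac{36n^4}{\gamma\delta}$, then $\sigma_b$ reconstructs $\mathcal C$ with error $\delta$.*

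*Proof.* Order each $F_t$ by Proposition A with $\eta=\delta/3$. Consider a multiset of $t$ pairs with distinct first components. Each of its $t!$ orderings gives vectors $r$ and $y$, which we pad with zeros. If some $A\in F_t$ satisfies $Ar=y$, take the largest one, rename vertex $i$ as $r_i$, and cast a vote for the resulting graph. Let $\Psi$ return the graph with more than $t!/2$ votes. In all other cases, $\Psi$ reports failure.

Let $G\in\mathcal C$ have $t$ vertices. Each fixed enumeration of $V(G)$ gives a fixed matrix in $F_t$ and a vector whose first $t$ coordinates are uniform. The other coordinates do not affect any product. By Proposition A, the largest consistent matrix is wrong with probability at most $\eta$.

By Markov's inequality, at least half of the enumerations are wrong with probability at most $2\eta$. Two of the $r_v$ coincide with probability at most $n^2/2^b\le\eta$. Outside these two events, $\Psi$ is correct. ∎

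*Proof of Theorem 2.* Every $F_t$ satisfies the hypothesis of Proposition B with $g=g_{\mathcal C}$. Apply Lemma 6 with $\gamma=1/(132n^2)$. ∎

*Proof of Theorem 1.* Let $f$ assign distinct integers to the isomorphism types in $\mathcal C$. Take an MPNN of bandwidth at most $B(\mathcal C)$ that $(\frac13,\frac13)$-approximates $f$.

Fix $t$ and a nonempty $S\subseteq F_t$. By averaging, we can fix the initial states so that the output is within $1/3$ of $f$ on a set $S'\subseteq S$ with $|S'|\ge2|S|/3$. The network is now a strategy of cost at most $B(\mathcal C)$.

Partition $S'$ into sets $S'_\tau$ according to the transcript $\tau$. The members of $S'_\tau$ have the same output, so they are relabelings of one graph. A principal submatrix of a relabeling is determined by the vertices placed at its positions. Hence $|S'_\tau[T]|\le n^{|T|}$.

Apply Proposition B to $S'_\tau$ with $g(s)=s\log n$. It gives a strategy of cost $O(\log^2n)$ with at least $|S'_\tau|/(132n^2)$ transcripts on $S'_\tau$. Its length and ranges do not depend on $\tau$. Run this strategy after the network produces $\tau$, and use zero queries after any other transcript.

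The combined strategy has at least $|S|/(198n^2)$ transcripts on $S$. Thus every $F_t$ is $\big(B(\mathcal C)+O(\log^2n),\,1/(198n^2)\big)$-resolvable, and Lemma 6 applies. ∎

It remains to implement the decoder as a network.

**Lemma 7.** *Suppose that $\sigma_b$ reconstructs $\mathcal C$ with error $\delta$. Then every invariant or equivariant function on $\mathcal C$ is computed exactly, with probability at least $1-\delta$, by the layer that computes $\sigma_b$, followed by ReLU networks and one sum readout. The readout has $n$ coordinates of $O(b+\log n)$ bits each.*

*Proof.* Node $v$ encodes its pair as

$$
z_v=1+r_v+2^b\sum_{u\in N(v)}r_u\ \in\ \{1,\dots,n4^b\}.
$$

Choose a prime $q$ with $n4^b<q\le2n4^b$. The readout sums the vectors $(z_v^k\bmod q)_{k=1}^n$ over all nodes.

Pad the list of the $z_v$ with zeros to length $n$. Since $q>n$, Newton's identities recover the monic polynomial over $\mathbb F_q$ with these roots from the readout. Hence the readout determines $\sigma_b(G)$.

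For an invariant function, output its value on $\Psi(\sigma_b(G))$. For an equivariant function, node $v$ outputs its value at the vertex $r_v$ of that graph. All the maps involved have finite domains, so ReLU networks represent them exactly. ∎

### A.5 Proof of Corollary 3

We begin with the standard counting bound. Suppose that $\mathcal C$ has $N_t\ge1$ isomorphism types on $t$ vertices. Choose one representative of each, and let $f$ assign distinct integers to the types. For a network that $(\frac13,\frac13)$-approximates $f$, some fixed initialization is correct on at least $2N_t/3$ representatives. These have distinct transcripts, and bandwidth $B$ allows at most $2^{tB}$ transcripts. Therefore

$$
B(\mathcal C)\ge(\log N_t-1)/t. \tag{3}
$$

*Statement 2.* A class with at most $N$ types satisfies $g_{\mathcal C}(s)\le s\log n+\min(s^2,\log N)$. Summing two geometric series gives

$$
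\sum_{i\ge0}\min\big(2^i,\,2^{-i}\log N\big)\le4\sqrt{\log N}.
$$

The upper bound follows from Theorem 2 and Lemma 7.

For the lower bound, take all graphs on $t=\lfloor\sqrt{2\log N}\rfloor\le n$ vertices. The number of types lies between $2^{\binom t2}/t!$ and $N$. By (3), $B(\mathcal C)\ge(t-1)/2-\log t-1$.

*Statement 1.* Apply Theorem 2 to the isomorphism class of $H$. Give each node a second, independent random integer $r'_v$ with $\lceil\log(1/\delta)\rceil$ bits, and aggregate it in the same layer. The readout of Lemma 7 can encode both pairs of each node. Accept if the $r_v$ are distinct, $\Psi$ returns a copy of $H$ on the set $\{r_v\}$, and this copy reproduces all neighborhood sums of the $r'_v$.

If $G\cong H$, the network accepts with probability at least $1-\delta$. Otherwise, any returned copy differs from $G$ in some adjacency row, and is independent of $r'$. Acceptance then requires a nonzero linear form in $r'$ to vanish, which has probability at most $\delta$.

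*Statement 3.* Induced subgraphs of members of a hereditary family belong to the family. Thus $g_{\mathcal C}(s)/s$ is $O(\log n)$ in the first case and $O(s^\alpha)$ in the second. Theorem 2 gives $O(\log^2n)$ and $O(n^\alpha)$, respectively. In the second case, $N_n\ge2^{\Omega(n^{1+\alpha})}/n!$, so (3) gives the matching lower bound. ∎
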